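\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\so}{\mathsf{so}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Gr}{\mathrm{Grass}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\title{Dynamic controllers with graph-independent limits on manifolds:\\ rigidity and the minimal number of auxiliary variables}
\author{Claude}
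\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies consensus protocols on manifolds whose limit output does not depend on the interaction graph, as in linear average consensus. The protocols are smooth, time invariant and anonymous. On every connected undirected weighted graph they bring all states, auxiliary variables included, to consensus almost globally and locally exponentially. We prove that, for agents starting at rest, the limit output of every such protocol is a function of the arithmetic mean of one fixed vector-valued function of the initial states.

We then consider controllers of this class that use relative measurements and frame-invariant auxiliary variables on a homogeneous space $G/H$, with $G$ compact and connected. They exist if and only if $G/H$ is a principal orbit of a representation of $G$. In particular, none exists on a real Grassmann manifold $\Gr(k,d)$ with $d\ge3$. For $k\le d-2$ columns of a rotation matrix, the minimal number of auxiliary variables is $k(k+1)/2$ unless $(k,d)=(2,4)$, so the known QR-factorization controller is optimal. For whole rotations in $\SO(d)$, $d\ge3$, the minimal number is $d$, and we attain it with a controller based on Lanczos tridiagonalization.
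\end{abstract}

\section{Introduction}

This paper concerns networks of identical agents that are to agree on a point of a manifold, such as an attitude, some of its axes, or a subspace. In a vector space the linear consensus protocol achieves more than agreement. On every connected undirected graph it converges to the same point, the mean of the initial states. We ask when this behavior can be reproduced on a manifold with relative measurements, and how many auxiliary variables it takes.

The standard static laws do not reproduce it. The gradient flow converges almost globally on spheres of dimension at least two when the graph is undirected \cite{MTG}, but it can be multistable on multiply connected manifolds \cite{Markdahl}. Its discrete-time counterpart can fail on the $2$-sphere when the graph is directed \cite{ST}. Even when Riemannian consensus converges, it does not in general reach the mean \cite{TAV}.

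Dynamic controllers were introduced in \cite{SSS,SS}, where auxiliary variables follow a linear protocol in an embedding space. Exchanging these variables may require a common reference frame \cite[Section~7]{SScircle}. Thunberg, Markdahl and Gon\c{c}alves \cite{TMG} removed that requirement for the first $k$ columns of a rotation matrix; see also \cite{TMBG} for the sphere. Their agents exchange triangular matrices $R_i$, and the products of the columns with the $R_i$'s follow the linear protocol. Their paper is our starting point, and it suggests three questions. On which other manifolds is there such a controller? Are its $k(k+1)/2$ auxiliary variables needed? Could a design that is not based on linear consensus do better?

Consensus on a prescribed function of the initial states has been studied in Euclidean space \cite{OSM,Cortes}, and quasi-arithmetic means are known to be attainable \cite{BGP}. Converse statements belong to the theory of means. The theorems of Kolmogorov, Nagumo and Acz\'el \cite{Kolmogorov,Nagumo,Aczel} characterize quasi-arithmetic means on an interval, and Eckmann \cite{Eckmann} found topological obstructions to continuous means. These results concern means that are defined everywhere. The limit of an almost globally convergent protocol is undefined on an unknown null set, across which it may jump, and this freedom is what allows the controller of \cite{TMG} to exist.

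We answer the three questions for protocols whose limit output is graph independent, under the assumptions of Section~\ref{sec:prelim}.
\begin{itemize}
\item Theorem~\ref{thm:rigid} shows that such a protocol always computes an arithmetic mean in some vector space, on which its symmetries act affinely. The result is global, and it holds for any connected state manifold and any form of coupling.
\item Theorem~\ref{thm:exist} shows that a controller with relative measurements and frame-invariant auxiliary variables exists on $G/H$ precisely when $G/H$ is a principal orbit of a representation. It also gives the minimal number of auxiliary variables.
\item Theorem~\ref{thm:count} evaluates this number for every case of column synchronization with $d\ge3$. The QR-factorization approach is optimal for $k\le d-2$, with one exception. For whole rotations its $d(d-1)/2$ variables can be reduced to $d$, and no further.
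\end{itemize}
The lower bounds use only undirected graphs, whereas the controllers that attain them converge almost globally on all quasi-strongly connected digraphs. To our knowledge, the three theorems are new.

The theorems assume that the auxiliary variables reach consensus, as they do in \cite{TMG}. Proposition~\ref{prop:private} drops this assumption for irreducible symmetric spaces of nonconstant curvature. We make no claim about time-varying or nonsmooth laws, or about general protocols that retain agent-specific data at equilibrium, such as gradient tracking \cite{KTM}.

\section{Preliminaries}\label{sec:prelim}

Manifolds and vector fields are smooth. The Stiefel manifold $\St(k,d)=\SO(d)/\SO(d-k)$, $1\le k\le d-1$, consists of the first $k$ columns of the rotation matrices, and $\St(d-1,d)=\SO(d)$. We write $\bx\by$ for the concatenation of two lists of states and $\bx^r$ for $r$ copies of $\bx$.

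A weighted digraph is a matrix $A=(a_{ij})$ with nonnegative entries and zero diagonal, where $a_{ij}>0$ means that agent $i$ observes agent $j$. It is quasi-strongly connected if some node can be reached from all others. A \emph{network} is a symmetric such matrix. The complete network on $n$ agents with unit weights is $K_n$.

Each agent has its state in a manifold $Y$. A connected embedded submanifold $X\subset Y$ of dimension $N$ contains the \emph{rest states}. In \cite{TMG}, and in all our algorithms, $Y=X$. A larger $Y$ leaves room for velocities, filters and tracking errors. The consensus set is $\Delta_n=\{(x,\dots,x):x\in X\}$. The \emph{output} is a continuous map $\pi$ from $X$ to a manifold $M$.

\begin{assumption}[Protocol]\label{ass:1}
To each $n\ge1$ and each network $A$ on $n$ agents there corresponds a vector field $f^A$ on $Y^n$ that vanishes on $\Delta_n$. The value $f^A(\by)$ is continuous in $(A,\by)$, and the correspondence commutes with relabeling of the agents. If $A$ is the disjoint union of $A'$ and $A''$, then $f^A=f^{A'}\times f^{A''}$.
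\end{assumption}

For connected $A$, let $\cB^A$ be the set of initial states whose solution exists for all $t\ge0$ and converges to a point $(x,\dots,x)\in\Delta_n$. On this set we define the limit state $m^A=x$ and the limit output $\ell^A=\pi\circ m^A$. For $A=K_n$ we write $\cB_n$, $m_n$ and $\ell_n$.

\begin{assumption}[Averaging]\label{ass:2}
For every $n\ge1$ and all connected networks $A,A'$ on $n$ agents:
\begin{enumerate}
\item[(a)] at each point of $\Delta_n$, the Jacobian of $f^A$ has $n\dim Y-N$ eigenvalues with negative real part;
\item[(b)] $\cB^A$ has full measure in $Y^n$, and $\cB^A\cap X^n$ has full measure in $X^n$;
\item[(c)] $\ell^A=\ell^{A'}$ on $\cB^A\cap\cB^{A'}$.
\end{enumerate}
\end{assumption}

A protocol that satisfies both assumptions is called an \emph{averaging protocol}. No formula for its limit is prescribed. We use the following known facts.

\begin{enumerate}
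\item[(F1)] Under (a), $\cB^A$ is an open neighborhood of $\Delta_n$ and $m^A$ is smooth. This is the smoothness of the asymptotic phase of a normally attracting manifold of equilibria \cite{Fenichel,Falconer}. Since $m^A$ is flow invariant and $m^A(x,\dots,x)=x$, it is a submersion.
\item[(F2)] A smooth map that fixes $0\in\R^N$ and has derivative $\frac12I$ there is smoothly conjugate near $0$ to $x\mapsto x/2$ \cite{Sternberg}.
\item[(F3)] Let $V$ be a finite-dimensional orthogonal representation of a compact connected Lie group $G$ \cite[Chapters II, IV, VI]{Bredon}. It has finitely many orbit types, and each forms a submanifold, called a stratum. One type $G/H$, the \emph{principal} one, fills an open dense set $V_0$. The other strata have codimension at least two. At a point with isotropy group $H$, this group acts trivially on the normal space of the orbit. The map $V_0\to V_0/G$ is a fiber bundle over a connected manifold, and $\{v:G_v=H\}$ is a principal $N(H)/H$-bundle over the same base. Here $G_v$ is the isotropy group of $v$ and $N(H)$ is the normalizer of $H$.
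\end{enumerate}

\section{Problem formulation}

\begin{problem}\label{prob:1}
Determine the form of the limit output of an averaging protocol.
\end{problem}

For the second problem, let $G$ be a compact connected Lie group, $H$ a closed proper subgroup, $M=G/H$ and $o=H\in M$. Agent $i$ has a body frame $g_i\in G$ with $\dot g_i=g_iu_i$, and its position is $x_i=g_io$. It measures the relative positions $g_i^{-1}x_j$ of its neighbors. It also receives their auxiliary variables $\rho_j$, which lie in a connected manifold $\cR$ and are unaffected by a change of the world frame.

As in \cite{TMG}, we ask that the dynamics of the pairs $(x_i,\rho_i)$ be decoupled from the rest of the frames. The closed loop is then a $G$-invariant system on $(M\times\cR)^n$. The following definition contains this situation.

An \emph{averaging controller on $M$ with $p$ auxiliary variables} is an averaging protocol with $X=M\times\cR$, $\dim\cR=p$ and $\pi(x,\rho)=x$. It is required to be invariant under a smooth action of $G$ on $Y$ that restricts to $g(x,\rho)=(gx,\rho)$ on $X$. Only the limit position has to be graph independent.

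\begin{problem}\label{prob:2}
Find the least number $p(M)$ of auxiliary variables of an averaging controller on $M$, where $p(M)=\infty$ if there is no such controller.
\end{problem}

\section{The proposed control algorithms}

Call a subset of a vector space $V$ \emph{thin} if it is covered by countably many smooth images of manifolds of dimension at most $\dim V-2$. A \emph{linear lift} of $M$ is a $G$-equivariant diffeomorphism $\Psi$ from $M\times\cR$ onto an open subset of an orthogonal representation $V$, with thin complement. The lift in \cite{TMG} is the QR-factorization of $d\times k$ matrices.

\begin{algorithm}[Controller for a linear lift]\label{alg:1}
Identify $T_oM$ with a complement of the Lie algebra of $H$ in that of $G$. Agent $i$ applies
\[
(u_i,\dot\rho_i)=\big(D\Psi_{(o,\rho_i)}\big)^{-1}\sum_j a_{ij}\big(\Psi(g_i^{-1}x_j,\rho_j)-\Psi(o,\rho_i)\big).
\]
\end{algorithm}

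\begin{proposition}\label{prop:lift}
Algorithm~\ref{alg:1} is an averaging controller. On every quasi-strongly connected digraph, almost every solution exists for all $t\ge0$ and converges exponentially to a point of $\Delta_n$.
\end{proposition}

\begin{proof}
By equivariance, $Z_i=\Psi(x_i,\rho_i)$ satisfies $\dot Z_i=\sum_ja_{ij}(Z_j-Z_i)$. Thus $Z(t)=e^{-tL}Z(0)$, where $L$ is the graph Laplacian. All $Z_i$ converge exponentially to a convex combination of the $Z_j(0)$ with fixed weights, and the weights are equal for networks. For almost every $Z(0)$ this limit lies in the image of $\Psi$.

It remains to use the dimension count of \cite{TMG}. The initial states for which some $Z_i(t)$ meets the thin set have the form $e^{tL}W$ with $W_i$ in that set. They are covered by countably many smooth images of manifolds of dimension at most $1+(n\dim V-2)$, so they form a null set.
\end{proof}

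For $M=\SO(d)$ we now give a lift with only $d$ auxiliary variables. It is the Lanczos process \cite{Lanczos} for a skew symmetric matrix. Let $\cR$ be the set of $(r,\beta)\in\R\times\R^{d-1}$ with $r,\beta_1,\dots,\beta_{d-2}>0$, and define
\begin{equation}\label{eq:lanczos}
J(\beta)=\sum_{l=1}^{d-1}\beta_l\,(e_{l+1}e_l^T-e_le_{l+1}^T),\qquad
\Psi(Q,r,\beta)=\big(QJ(\beta)Q^T,\;rQe_1\big).
\end{equation}

\begin{proposition}\label{prop:lanczos}
For $d\ge3$, \eqref{eq:lanczos} is a linear lift of $\SO(d)$ into $\so(d)\oplus\R^d$.
\end{proposition}

\begin{proof}
For $(\Omega,v)\in\so(d)\oplus\R^d$ let $\mathcal K=[v,\Omega v,\dots,\Omega^{d-2}v]$. If $(\Omega,v)=\Psi(Q,r,\beta)$, then $Q^T\mathcal K$ is upper triangular with the positive diagonal entries $r\beta_1\cdots\beta_l$, $0\le l\le d-2$. So $\mathcal K$ has full column rank, and its QR-factorization determines $Q$.

Conversely, suppose that $\mathcal K$ has full column rank, and complete its Q-factor to $Q\in\SO(d)$. Then $Q^T\Omega Q$ is skew symmetric and upper Hessenberg, and its first $d-2$ subdiagonal entries are positive. Hence it equals some $J(\beta)$, and $v=\|v\|Qe_1$. This gives a smooth inverse of $\Psi$.

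If $\mathcal K$ loses rank, then $v$ lies in an $\Omega$-invariant subspace $S$ of dimension $l\le d-2$. The triples $(S,\Omega,v)$ form a manifold of dimension $l(d-l)+(\dim\so(d)-l(d-l))+l$, which is at most $\dim\so(d)+d-2$. The complement of the image is therefore thin.
\end{proof}

With $\dot Q_i=Q_iU_i$ and $Q_{ij}=Q_i^TQ_j$, Algorithm~\ref{alg:1} takes the following explicit form.

\begin{algorithm}[Synchronization on $\SO(d)$ with $d$ auxiliary variables]\label{alg:2}
Agent $i$ forms
\[
b=\sum_ja_{ij}(r_jQ_{ij}e_1-r_ie_1),\qquad C=\sum_ja_{ij}(Q_{ij}J_jQ_{ij}^T-J_i).
\]
Dropping the index $i$, it sets $\dot r=e_1^Tb$ and $u_1=(b-\dot re_1)/r$. With $\beta_0=\dot\beta_0=0$, it then computes, for $l=1,\dots,d-1$,
\[
s_l=Ce_l+Ju_l+\beta_{l-1}u_{l-1}+\dot\beta_{l-1}e_{l-1},\qquad \dot\beta_l=e_{l+1}^Ts_l,
\]
and, if $l\le d-2$, $u_{l+1}=(s_l-\dot\beta_le_{l+1})/\beta_l$. The control $U$ is the skew symmetric matrix whose first $d-1$ columns are $u_1,\dots,u_{d-1}$.
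\end{algorithm}

Indeed, Algorithm~\ref{alg:1} asks for the unique solution of $\dot re_1+rUe_1=b$ and $\dot J+UJ-JU=C$. The recursion is the second equation applied to $e_l$, together with $e_{l+1}^Tu_{l+1}=0$.

\section{Rigidity results for averaging protocols}

The main result of the paper solves Problem~\ref{prob:1}.

\begin{theorem}\label{thm:rigid}
For every averaging protocol there are a real vector space $V$ with $\dim V\le N$ and a smooth submersion $\Phi:X\to V$ with the following properties.
\begin{enumerate}
\item[(1)] There is a map $\bar\pi$ from a subset of $V$ to $M$ such that, for all $n$, all connected networks $A$ and all $\bx\in\cB^A\cap X^n$,
\[
\ell^A(\bx)=\bar\pi\Big(\frac1n\sum_{i=1}^n\Phi(x_i)\Big).
\]
In particular, $\pi=\bar\pi\circ\Phi$.
\item[(2)] If a diffeomorphism $g$ of $Y$ preserves $X$ and every $f^A$, then there is a unique affine map $\hat g$ of $V$ with $\Phi\circ g=\hat g\circ\Phi$.
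\item[(3)] If $M=X$ and $\pi$ is the identity, then $\Phi$ is a diffeomorphism onto an open set of full measure in its convex hull, and $\Phi(m^A(\bx))=\frac1n\sum_i\Phi(x_i)$ on $\cB^A\cap X^n$.
\end{enumerate}
\end{theorem}

The idea of the proof is to let nearby agents trade state without changing their two-agent limit. Lemma~\ref{lem:merge} allows groups of agents to be merged. Lemma~\ref{lem:moves} shows that trades do not affect the limit output, even if they pass through the exceptional null set or need the temporary help of other agents. Lemma~\ref{lem:space} shows that what survives all trades is a sum of vectors.

\begin{lemma}\label{lem:merge}
There are open, dense, permutation invariant sets $\cD_n\subset Y^n$ and continuous symmetric maps $\ell:\cD_n\to M$ such that:
\begin{enumerate}
\item[(1)] for connected $A$, we have $\cB^A\subset\cD_n$ and $\ell=\ell^A$ on $\cB^A$;
\item[(2)] if $\by\in\cD_n$, then $\by^r\in\cD_{rn}$ and $\ell(\by^r)=\ell(\by)$;
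\item[(3)] if $\by_1,\dots,\by_q\in\cB_r$ and $\bc=(m_r(\by_1),\dots,m_r(\by_q))\in\cD_q$, then $\by_1\cdots\by_q\in\cD_{qr}$ and $\ell(\by_1\cdots\by_q)=\ell(\bc)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi$ be a finite composition of forward flow maps $\varphi^A_T$ of networks. It is a diffeomorphism between open subsets of $Y^n$. We claim that
\begin{equation}\label{eq:inv}
\by\in\cB_n,\quad\varphi(\by)\in\cB_n\quad\Longrightarrow\quad\ell_n(\varphi(\by))=\ell_n(\by).
\end{equation}
First let $\varphi=\varphi_T^A$ with $A$ connected. For $\by'\in\cB^A$ near $\by$, Assumption~\ref{ass:2}(c) gives
\[
\ell_n(\by')=\ell^A(\by')=\ell^A(\varphi(\by'))=\ell_n(\varphi(\by')).
\]
Such points are dense near $\by$, so \eqref{eq:inv} follows by continuity. For a general network, apply this to $A+\epsilon K_n$ and let $\epsilon\to0$. For a composition, all intermediate states lie in $\cB_n$ for an open dense set of initial states, and continuity applies again.

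Let $\cD_n$ consist of the $\by$ with $\varphi(\by)\in\cB_n$ for some $\varphi$, and put $\ell(\by)=\ell_n(\varphi(\by))$. Two choices of $\varphi$ give continuous functions near $\by$ that agree on the dense set $\cB_n$, so $\ell$ is well defined and continuous. By construction, if a solution for some network converges to a point of $\cD_n$, then its initial state lies in $\cD_n$ and has the same value of $\ell$. This proves (1).

For (2), steer each of the $r$ copies into $\cB_n$ by the same networks, and then run $r$ disjoint copies of $K_n$. The solution converges to a point of $\Delta_{rn}$ with output $\ell(\by)$. For (3), run $q$ disjoint copies of $K_r$. The solution converges to a permutation of $\bc^r$, and (2) applies.
\end{proof}

Let $\mu$ be the restriction of $m_2$ to $\cB_2\cap X^2$. It is symmetric and $\mu(x,x)=x$, so both of its partial derivatives equal $\frac12I$ on the diagonal. Call a pair $(a,b)$ \emph{close} if $\mu$ is defined and is a submersion there. The close pairs form an open neighborhood of the diagonal.

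A \emph{move} replaces a close pair of entries of a list by another close pair with the same value of $\mu$. We write $\bx\sim\by$ if the lists are connected by moves and permutations. Let $\Gamma$ be the vector space over $\mathbb Q$ generated by symbols $[x]$, $x\in X$, subject to
\begin{equation}\label{eq:rel}
[a]+[b]=2[\mu(a,b)]\qquad\text{for all close pairs }(a,b).
\end{equation}
Put $[\bx]=\sum_i[x_i]$. The space $\Gamma$ is the Grothendieck group of the monoid of lists modulo $\sim$, tensored with $\mathbb Q$. Hence $[\bx]=[\by]$ if and only if $\bx^r\bc\sim\by^r\bc$ for some $r\ge1$ and some list $\bc$.

\begin{lemma}\label{lem:moves}
If $\bx,\by\in\cD_n\cap X^n$ and $[\bx]=[\by]$, then $\ell(\bx)=\ell(\by)$.
\end{lemma}

\begin{proof}
\emph{Step 1: removing the list $\bc$.} For $a,c\in X$, write $a\to c$ if some list $a^s$ is equivalent to a list that contains $c$. This relation is transitive. By the implicit function theorem, every point has a neighborhood such that, for any $a,c$ in it, there is a close pair $(c,c')$ with $\mu(c,c')=a$. Then $(a,a)\sim(c,c')$. Since $X$ is connected, $a\to c$ for all $a$ and $c$. Consequently, every sufficiently high power of a nonempty list is equivalent to a list that contains a given list $\bc$.

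The rest of this step is the usual cancellation argument for monoids with an order unit. Let $\mathbf p=\bx^r$ and $\mathbf q=\by^r$ satisfy $\mathbf p\bc\sim\mathbf q\bc$. Choose $s$ such that both $\mathbf p^s$ and $\mathbf q^s$ are equivalent to lists containing $\bc$. Then $\mathbf p\,\mathbf p^s\sim\mathbf q\,\mathbf p^s$ and $\mathbf p\,\mathbf q^s\sim\mathbf q\,\mathbf q^s$. Using each relation $s$ times gives $\mathbf p^{2s}\sim\mathbf p^s\mathbf q^s\sim\mathbf q^{2s}$. So there is a chain of moves and permutations
\[
\mathbf z_0,\dots,\mathbf z_L\in X^q
\]
from a power of $\bx$ to the same power of $\by$.

\emph{Step 2: avoiding the exceptional set.} The lists $\mathbf z_l$ need not lie in $\cD_q$. We therefore double them, putting $\bw_l=\mathbf z_l\mathbf z_l\in X^{2q}$. We claim that there is a diffeomorphism $\tau_l$ from a neighborhood of $\bw_l$ in $X^{2q}$ onto a neighborhood of $\bw_{l+1}$, with $\tau_l(\bw_l)=\bw_{l+1}$, such that $\ell\circ\tau_l$ and $\ell$ are defined and equal on an open dense subset.

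For a permutation this is clear. For a move from $(a,b)$ to $(a',b')$, divide the $2q$ entries into $q$ close pairs: take the two copies of $(a,b)$, and pair every other entry with its duplicate. Let $\sigma(\bw)\in X^q$ be the list of values of $\mu$ on these pairs. The map $\sigma$ is a submersion near $\bw_l$ and near $\bw_{l+1}$, and it has the same value at these points. The normal form of submersions gives $\tau_l$ with $\sigma\circ\tau_l=\sigma$. The set where $\sigma(\bw)\in\cB_q$ is open and dense by Assumption~\ref{ass:2}(b). On this set, Lemma~\ref{lem:merge}(3) gives $\ell(\bw)=\ell(\sigma(\bw))=\ell(\tau_l(\bw))$, which proves the claim.

The composition $\tau$ of the $\tau_l$ satisfies $\ell\circ\tau=\ell$ on a dense subset of a neighborhood of $\bw_0$. By Lemma~\ref{lem:merge}(2), both $\bw_0$ and $\bw_L$ lie in $\cD_{2q}$. By continuity, $\ell(\bx)=\ell(\bw_0)=\ell(\bw_L)=\ell(\by)$.
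\end{proof}

\begin{lemma}\label{lem:space}
There are a vector space $V$ with $\dim V\le N$ and a smooth submersion $\Phi:X\to V$ such that:
\begin{enumerate}
\item[(1)] if $\bx,\by\in X^n$ and $\sum_i\Phi(x_i)=\sum_i\Phi(y_i)$, then there are lists $\by_k\to\by$ with $[\by_k]=[\bx]$;
\item[(2)] a continuous function $\phi:X\to\R$ satisfies $\phi(a)+\phi(b)=2\phi(\mu(a,b))$ for all close pairs if and only if it is an affine function of $\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a parametrization.} Fix $x_0\in X$. By (F2), there is a chart onto a ball in $\R^N$, centered at $x_0$, in which $\mu(0,x)=x/2$. We take it so small that all pairs in it are close. In this chart \eqref{eq:rel} gives $[x]-[x_0]=2([x/2]-[x_0])$. Hence
\[
\theta(v)=2^j\big([2^{-j}v]-[x_0]\big),\qquad v\in\R^N,
\]
is independent of $j$ for large $j$. It satisfies $\theta(2v)=2\theta(v)$, and $\theta(x)=[x]-[x_0]$ in the chart.

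Near $(0,0)$, define $\nu(a,b)$ implicitly by $\mu(\nu(a,b),b)=\mu(a,0)$. Then $\theta(\nu(a,b))=\theta(a)-\theta(b)$ and $D\nu(0,0)=(I,-I)$. Put $\nu_j(u,v)=2^j\nu(2^{-j}u,2^{-j}v)$. On any bounded set, for large $j$,
\begin{equation}\label{eq:diff}
\theta(\nu_j(u,v))=\theta(u)-\theta(v),\qquad\text{and}\qquad\nu_j(u,v)\to u-v\ \text{ in }C^1\text{ as }j\to\infty.
\end{equation}
In particular, $\Gamma_0=\theta(\R^N)$ is a subgroup of $\Gamma$.

\emph{Step 2: the vector space.} Let $Z$ be the closure of $\theta^{-1}(0)$. By \eqref{eq:diff}, $\theta(u)=\theta(v)$ implies $u-v\in Z$. Thus $Z$ is a closed subgroup of $\R^N$. It is stable under halving, so it is a linear subspace. Let $V=\R^N/Z$. The map
\[
\lambda:\Gamma_0\to V,\qquad\lambda(\theta(v))=v+Z,
\]
is well defined. It is a homomorphism, because $\lambda(\theta(u)-\theta(v))=\nu_j(u,v)+Z$ for all large $j$, and $\nu_j(u,v)\to u-v$.

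\emph{Step 3: from the chart to all of $X$.} Call a map from $X$ to $\Gamma$ \emph{regular} at a point if it equals $\theta\circ\chi$ near that point, for some local diffeomorphism $\chi$ into $\R^N$. Regularity is preserved by precomposition with local diffeomorphisms and by multiplication by $2$. By \eqref{eq:diff}, it is also preserved by adding a constant from $\Gamma_0$.

The map $\gamma(x)=[x]-[x_0]$ is regular at $x_0$. Every point of $X$ has a coordinate ball on which all pairs are close and the partial derivatives of $\mu$ are within $1/10$ of $\frac12I$. Let $a,b$ lie in the concentric ball of one third of the radius, and let $h=\mu(a,\cdot)$. The iterates $h^j(b)$ stay in the larger ball and converge to $a$, and $h^j$ is a local diffeomorphism at $b$. Near $b$, \eqref{eq:rel} gives
\[
\gamma(x)=2^j\gamma(h^j(x))-(2^j-1)\gamma(a).
\]
Taking $j$ large, we see that regularity of $\gamma$ at $a$ implies regularity at $b$. Since $X$ is connected, $\gamma$ is regular everywhere. So $\Phi=\lambda\circ\gamma$ is defined on $X$. Locally it equals $\chi+Z$, so it is a smooth submersion.

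\emph{Step 4: the two properties.} For (1), let $\by(y)$ be the list $\by$ with its first entry replaced by $y$. The map $y\mapsto[\by(y)]-[\bx]$ differs from $\gamma$ by a constant in $\Gamma_0$. Near $y_1$ it therefore equals $\theta\circ\chi$ for a local diffeomorphism $\chi$. The hypothesis says that $\chi(y_1)\in Z$. Choose $v_k\to\chi(y_1)$ with $\theta(v_k)=0$, and put $\by_k=\by(\chi^{-1}(v_k))$.

For (2), affine functions of $\Phi$ satisfy the identity by \eqref{eq:rel}. Conversely, a function $\phi$ that satisfies it induces a $\mathbb Q$-linear map $\tilde\phi:\Gamma\to\R$. The function $\tilde\phi\circ\theta$ is continuous by the definition of $\theta$, and it is additive by \eqref{eq:diff}. So it is linear, and it vanishes on $Z$. Hence $\phi-\phi(x_0)=\tilde\phi\circ\gamma$ is a linear function of $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Take $V$ and $\Phi$ from Lemma~\ref{lem:space}.

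\emph{(1)} Let $\bx\in\cD_n\cap X^n$ and $\by\in\cD_{n'}\cap X^{n'}$ have the same mean of $\Phi$. By Lemma~\ref{lem:merge}(2), we may assume $n=n'$. The lists $\by_k$ of Lemma~\ref{lem:space}(1) eventually lie in $\cD_n$. Lemma~\ref{lem:moves} gives $\ell(\by)=\lim_k\ell(\by_k)=\ell(\bx)$. Thus $\ell$ is a function of the mean of $\Phi$, and Lemma~\ref{lem:merge}(1) completes the proof.

\emph{(2)} The map $g$ commutes with $\mu$ and preserves closeness. Apply Lemma~\ref{lem:space}(2) to the components of $\Phi\circ g$. The affine map is unique because $\Phi(X)$ is open.

\emph{(3)} By (1), the submersion $\Phi$ is injective, so it is a diffeomorphism onto an open set. Identify $X$ with this set, and let a bar denote the mean of a list. By (1), $\ell(\bx)=\bar\bx$ whenever $\bx\in\cD_n\cap X^n$ and $\bar\bx\in X$. We must remove the condition $\bar\bx\in X$.

Let $\bx\in\cB_n\cap X^n$, $c=m_n(\bx)$ and $a\in X$. Choose $r$ so large that $\bw_0=\bx\,a^{(r-1)n}$ and $c\,a^{r-1}$ both have their means in $X$. Let $\sigma:(\cB_n)^r\to X^r$ apply $m_n$ to each block. It is a submersion by (F1), and $\sigma(\bw_0)=c\,a^{r-1}$.

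Take $\bw\in\cB_{rn}\cap X^{rn}$ near $\bw_0$. There are points $\bw'\to\bw$ in $Y^{rn}$ with $\sigma(\bw')\in\cB_r$. By Lemma~\ref{lem:merge}(3), $\ell(\bw')=\ell(\sigma(\bw'))=\overline{\sigma(\bw')}$. In the limit, $\bar\bw=\ell(\bw)=\overline{\sigma(\bw)}$. Letting $\bw\to\bw_0$ gives $\bar\bx=c$. By density and continuity, $m^A(\bx)=\bar\bx$ on $\cB^A\cap X^n$ for every connected $A$.

In particular, almost every pair of points of $X$ has its midpoint in $X$. So the closure of $X$ is convex. Let $K$ be its interior. For $z\in K$, both $X$ and $2z-X$ are open and dense near $z$. The midpoint map $X^2\to K$ is therefore a surjective submersion, and $K$ is the convex hull of $X$. The preimage of $K\setminus X$ is null, so $K\setminus X$ is null.
\end{proof}

\begin{remark}
Neither (a) nor (c) can be omitted from Assumption~\ref{ass:2}. Let $\psi$ be smooth, zero on $(-\infty,0]$ and positive elsewhere. The protocol $\dot x_i=\sum_ja_{ij}\psi(x_j-x_i)$ on $\R$ satisfies (b) and (c), but it computes the maximum. The gradient flow on the $2$-sphere satisfies (a) and (b) \cite{MTG}, but the sphere is not an open subset of a plane.
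\end{remark}

\section{Existence and minimality results}

We now solve Problem~\ref{prob:2}.

\begin{theorem}\label{thm:exist}
An averaging controller on $M=G/H$ exists if and only if $H$ is a principal isotropy group of a finite-dimensional orthogonal representation $V$ of $G$. In that case
\[
p(M)=\min_V\,\dim V-\dim M,
\]
where the minimum is over all such representations. It is attained by Algorithm~\ref{alg:1}.
\end{theorem}

\begin{proof}
\emph{Necessity.} Take a controller with $p$ auxiliary variables, and let $\Phi:X\to V$ be given by Theorem~\ref{thm:rigid}. The maps $\hat g$ define an affine action of $G$ on $V$. It is continuous, since $\hat g$ is determined by its values at finitely many points of $\Phi(X)$. Since $G$ is compact, the action has a fixed point and an invariant inner product. We may thus regard $V$ as an orthogonal representation.

Let $z=(x,\rho)$. Every $g\in G_x$ fixes $z$, and hence $\Phi(z)$. Conversely, if $g$ fixes $\Phi(z)$, then $gx=\bar\pi(\Phi(gz))=\bar\pi(\Phi(z))=x$. So all orbits in the open set $\Phi(X)$ have type $G/H$, and this type is principal. Moreover, $\dim V\le\dim M+p$.

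\emph{Sufficiency.} Let $V$ have principal isotropy group $H$. By Proposition~\ref{prop:lift}, it suffices to construct a linear lift into $V$. Let $W=N(H)/H$, and consider the principal $W$-bundle in (F3) over $\cR_0=V_0/G$. We first show that its monodromy $\pi_1(\cR_0)\to\pi_0(W)$ is trivial.

The orbits are connected, so $\pi_1(V_0)\to\pi_1(\cR_0)$ is onto. Since $V$ is simply connected, transversality shows that $\pi_1(V_0)$ is generated by conjugates of small circles around the strata of codimension two. By the slice theorem, we may take such a circle in the normal plane $E$ of the stratum at a point $v$, where $G_v$ acts orthogonally on $E$. There are two cases.

If the image of $G_v$ in $\mathsf O(E)$ is infinite, the circle lies in one orbit and projects to a constant loop. If the image is finite, it contains no reflection, since a mirror would give a stratum of codimension one. All points of the circle then have the same isotropy group, the kernel of the action on $E$. After translation by an element of $G$, this group is $H$, and the circle is a closed lift of its projection. In both cases the monodromy is trivial.

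The structure group thus reduces to the identity component of $W$. Triangulate $\cR_0$. The bundle is trivial over the $1$-skeleton. Let $\cR$ be the complement of the dual skeleton of codimension two. It is open and connected, and it deformation retracts onto the $1$-skeleton. So the bundle has a smooth section $s$ over $\cR$. The map $\Psi(gH,\rho)=g\,s(\rho)$ is an equivariant diffeomorphism onto the preimage of $\cR$ in $V_0$. The complement of this set consists of the nonprincipal strata and the preimage of the dual skeleton, so it is thin.
\end{proof}

For example, averaging controllers exist on the real and complex manifolds of complete flags, which are the principal orbits in the spaces of symmetric and Hermitian matrices. Principal isotropy groups have been tabulated extensively \cite{HH}. For column synchronization, the classical representation theory of $\SO(d)$ gives a complete answer.

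\begin{theorem}\label{thm:count}
Let $G=\SO(d)$, $d\ge3$ and $1\le k\le d-1$. Then
\[
p(\St(k,d))=\begin{cases}k(k+1)/2,&k\le d-2\text{ and }(k,d)\ne(2,4),\\ 2,&(k,d)=(2,4),\\ d,&k=d-1.\end{cases}
\]
In the first case, the representation $V$ associated with any averaging controller is the sum of $\R^{d\times k}$ and a trivial representation.
\end{theorem}

\begin{proof}
Let $V$ have principal isotropy group $H=\SO(d-k)$. Recall that $\dim\St(k,d)=dk-k(k+1)/2$. We write $\Lambda^j$ for the exterior powers of $\R^d$ and, when $4$ divides $d$, $\Lambda^{d/2}_\pm$ for the two halves of $\Lambda^{d/2}$.

\emph{The case $k\le d-2$.} Let $T\subset H$ be the group of rotations of the last two coordinates. The tangent space of $\St(k,d)$ at $o$ is $\so(k)\oplus\R^{(d-k)\times k}$. By (F3), $V$ is, as a representation of $T$, the sum of $k$ standard planes and a trivial representation. Hence all weights of $V$ have coordinates in $\{0,\pm1\}$. The nontrivial irreducible summands of $V$ are therefore among the $\Lambda^j$, $1\le j\le d/2$, and the halves.

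The space $\Lambda^j$ contains $\binom{d-2}{j-1}$ standard planes, and each half contains half as many as $\Lambda^{d/2}$. For $d\ge5$ and $j\ge2$, this number is at least $d-2$, with equality only for $\Lambda^2$. So the nontrivial part of $V$ is either $\R^{d\times k}$ or, when $k=d-2$, possibly $\Lambda^2$. The principal isotropy group of $\Lambda^2$ is a maximal torus, which is larger than $\SO(2)$, so the second option is excluded. For $d=3$ the only available summand is $\R^3$.

For $d=4$, each of $\R^4$ and $\Lambda^2_\pm$ contains one plane. The summand $\R^4$ must occur, since $-I\notin H$ acts trivially on $\Lambda^2_\pm$. This settles $k=1$, and it gives $\dim V\ge7$ for $k=2$. The stabilizer $\SO(3)$ of a nonzero vector in $\R^4$ acts on $\Lambda^2_+$ in the standard way. So $\R^4\oplus\Lambda^2_+$ has principal isotropy group $\SO(2)$, and $p=7-5=2$.

In the remaining cases with $k\le d-2$, the representation $\R^{d\times k}$ attains the bound.

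\emph{The case $k=d-1$.} Proposition~\ref{prop:lanczos} gives $p\le d$. Let $D=\dim\SO(d)+d=d(d+1)/2$. We must show that every representation $V$ with $\dim V<D$ has a nontrivial principal isotropy group. Let $S_0^2$ denote the traceless symmetric matrices. This space has dimension $D-1$, and its principal isotropy group consists of the diagonal matrices in $\SO(d)$.

For $d=3$, $V$ has at most one nontrivial summand, $\R^3$ or $S^2_0$, and the claim follows.

For $d=4$, we may assume that $-I$ acts nontrivially. Since $\dim V\le9$, $V$ then contains $\R^4$ or an irreducible representation of dimension eight. If it contains $\R^4$, apply the case $d=3$ to the stabilizer of a nonzero vector, acting on the remaining five or fewer dimensions. The eight-dimensional representations are, up to an automorphism, the isotropy representation of $\mathsf G_2/\SO(4)$. This symmetric space is dual to the split form of $\mathsf G_2$, so the principal isotropy group is $\mathbb Z_2^2$ \cite{Knapp}.

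For $d\ge5$, the nontrivial irreducible real representations of dimension less than $D$ are
\begin{equation}\label{eq:list}
\R^d,\qquad\Lambda^2,\qquad S_0^2,\qquad\Lambda^3\ \ (d=6),\qquad\Lambda^4_\pm\ \ (d=8).
\end{equation}
This follows from Weyl's dimension formula, by which the dimension strictly increases when a nonzero dominant weight is added to the highest weight. Every highest weight of $\SO(d)$ is a sum of weights $\omega_j=(1,\dots,1,0,\dots,0)$ with $j$ ones and, for even $d$, of $(1,\dots,1,-1)$. The weights $2\omega_1$, $\omega_1+\omega_2$ and $2\omega_2$ give the dimensions
\[
D-1,\qquad \frac{d(d^2-4)}3\ge D,\qquad \frac{d(d+1)(d+2)(d-3)}{12}\ge D.
\]
For $d\ge7$, the generators with at least three nonzero coordinates give dimensions at least $\binom d3\ge D$, except for $\dim\Lambda^4_\pm=D-1$ when $d=8$. For $d=6$, a highest weight with nonzero last coordinate is not self-dual. Its real representation has even dimension at least $20=D-1$, with equality only for $\Lambda^3$. This proves \eqref{eq:list}.

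If all nontrivial summands of $V$ are copies of $\R^d$, there are at most $d/2\le d-2$ of them, and every vector has a nontrivial stabilizer. Otherwise $V$ has a summand of dimension at least $D-d$, which must be its only nontrivial summand. We have already treated $\Lambda^2$ and $S^2_0$, and $-I$ acts trivially on $\Lambda_\pm^4$. Finally, under $\SO(6)=\mathsf{SU}(4)/\{\pm I\}$, the space $\Lambda^3$ consists of the complex symmetric $4\times4$ matrices. By Takagi's factorization each of its orbits contains a diagonal matrix, which is fixed by $\mathrm{diag}(1,1,-1,-1)$.
\end{proof}

\begin{corollary}\label{cor:grass}
If $H$ acts irreducibly on $T_oM$ and $p(M)<\infty$, then $M$ is a sphere. For $G=\SO(d)$, $d\ge3$ and $1\le k\le d-1$, we have $p(\Gr(k,d))=\infty$.
\end{corollary}

\begin{proof}
Realize $M$ as a principal orbit in $V$. By (F3), $H$ fixes every normal vector at $o$, so every shape operator commutes with $H$. By irreducibility it is a multiple of the identity. Thus $M$ is a compact, totally umbilical submanifold of $V$, and hence a sphere.

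For $\Gr(k,d)$, the group $H=\mathsf S(\mathsf O(k)\times\mathsf O(d-k))$ acts irreducibly unless $(k,d)=(2,4)$. The fundamental group is $\mathbb Z_2$, so the manifold is not a sphere. For $\Gr(2,4)$, the group $T$ from the preceding proof acts on $T_oM$ with two standard planes, and $-I\in H$ acts trivially on $V$. So $V$ has exactly two nontrivial summands, both among $\Lambda^2_\pm$. Its principal isotropy group is then a maximal torus or has dimension three, whereas $H$ is disconnected and has dimension two.
\end{proof}

For many spaces the obstruction persists when the auxiliary variables are not required to agree. In the next statement, a solution \emph{synchronizes} if it converges to a state in which all positions are equal.

\begin{proposition}\label{prop:private}
Let $M$ be a compact irreducible symmetric space of dimension at least two. Consider a protocol on $Y=X=M\times\cR$ that satisfies Assumption~\ref{ass:1} and is invariant under all isometries of $M$. Suppose the following for some $\rho_0\in\cR$.
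\begin{enumerate}
\item[(i)] For $K_2$ and $K_3$, the state in which all agents are at $(o,\rho_0)$ is Lyapunov stable. All nearby solutions synchronize, and their limit position is a smooth function of the initial state.
\item[(ii)] For every connected network on three agents, a dense set of solutions synchronizes, and the limit position does not depend on the network.
\end{enumerate}
Then $M$ has constant curvature.
\end{proposition}

\begin{proof}
Let $H$ be the full isotropy group of $o$. Let $F(x_1,x_2,x_3)$ be the limit position for $K_3$ when all $\rho_i(0)=\rho_0$. Take $x_1=\exp v$, $x_2=\exp(-v)$ and $x_3=\exp u$, with $u,v\in T_oM$ small.

First couple only agents $1$ and $2$. The geodesic symmetry at $o$ swaps them, so their limit position is $o$. Their limit state is then fixed by $H$, so it is unchanged when $v$ is replaced by $hv$, $h\in H$. The proof of \eqref{eq:inv} for a single network applies in the neighborhood given by (i). It shows that $F(x_1,x_2,x_3)$ is unchanged as well.

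Next we expand $F$ around the Karcher mean $c$ of the three points. Let $y_i=\log_cx_i$, so that $\sum_iy_i=0$. The vector $\log_cF$ is a symmetric function of the $y_i$, and it is odd by the geodesic symmetry at $c$. Symmetric polynomials in vectors are generated by power sums. Hence $\log_cF=\sum_it(y_i,y_i,y_i)$ up to higher order, for a symmetric trilinear map $t$. To first order, $y_{1,2}=\pm v-u/3$ and $y_3=2u/3$.

Let $R_vu=R(u,v)v$ be the curvature operator. The Hessian at $o$ of half the squared distance to $\exp(\pm v)$ is $I-\frac13R_v+O(|v|^4)$. So the derivative of $\log_oc$ with respect to $u$ at $u=0$ is $\frac13I+\frac2{27}R_v+O(|v|^4)$. The term of $\log_oF$ that is linear in $u$ and quadratic in $v$ is therefore
\[
\tfrac2{27}R_vu-2t(v,v,u).
\]
It is $H$-invariant in $v$, so by irreducibility it equals $|v|^2Su$ for a fixed linear map $S$. Setting $u=v$ gives $-2t(v,v,v)=|v|^2Sv$. Polarizing and substituting back, we obtain
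\[
R_vu=9\big(|v|^2Su-\langle u,v\rangle Sv\big).
\]
Thus every plane that contains the unit vector $u$ has sectional curvature $9\langle Su,u\rangle$. It follows that all planes have the same curvature.
\end{proof}

Proposition~\ref{prop:private} excludes such protocols on $\Gr(k,d)$ for $2\le k\le d-2$, $d\ge5$, and on the complex projective spaces of complex dimension at least two.

\section{Illustrative example}

Consider rigid bodies in three dimensions. It is tempting to attach a single positive number $r_i$ to each unit quaternion $q_i$ and to run the linear protocol on the vectors $r_iq_i\in\R^4$, with the signs of neighboring quaternions aligned. The state space is
\[
X=(\R^4\setminus\{0\})/\{\pm1\}=\SO(3)\times(0,\infty).
\]
Near consensus this rule is exponentially stable, uses relative measurements only, and has a graph-independent limit.

No modification away from consensus turns it into an averaging controller. Indeed, $\mu$ would be the midpoint map near the diagonal. By Lemma~\ref{lem:space}(2), $\Phi$ would lift to a locally affine, hence affine, map on $\R^4\setminus\{0\}$. This map is even and therefore constant, which contradicts $\pi=\bar\pi\circ\Phi$. Theorem~\ref{thm:count} shows that no design with two auxiliary variables succeeds either. Three are needed, as in \cite{TMG}.

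The table lists $p(\St(k,d))$, with the number used in \cite{TMG} in parentheses where it differs. For $d\ge5$, measuring the last independent column lowers the minimum.

\begin{center}
\begin{tabular}{c|ccccc}
 & $k=1$ & $k=2$ & $k=3$ & $k=4$ & $k=5$\\ \hline
$d=3$ & 1 & 3 & & & \\
$d=4$ & 1 & 2 (3) & 4 (6) & & \\
$d=5$ & 1 & 3 & 6 & 5 (10) & \\
$d=6$ & 1 & 3 & 6 & 10 & 6 (15)
\end{tabular}
\end{center}

\section{Conclusions}

We studied smooth, time-invariant, anonymous protocols that reach consensus almost globally and locally exponentially, with a limit output that is the same on all connected undirected graphs. From rest, every such protocol computes a function of an arithmetic mean. With relative measurements and frame-invariant auxiliary variables, a protocol of this kind exists exactly on the principal orbits of representations. Within this class, the QR-factorization approach uses the fewest auxiliary variables for $k\le d-2$ columns unless $(k,d)=(2,4)$, and it has no counterpart on the real Grassmann manifolds with $d\ge3$. For whole rotations with $d\ge3$, exactly $d$ auxiliary variables are needed, and Algorithm~\ref{alg:2} attains this number.

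\begin{thebibliography}{99}
\bibitem{Aczel} J. Acz\'el, On mean values, \emph{Bull. Amer. Math. Soc.} 54 (1948).
\bibitem{BGP} D. Bauso, L. Giarr\'e, R. Pesenti, Non-linear protocols for optimal distributed consensus in networks of dynamic agents, \emph{Systems Control Lett.} 55 (2006).
\bibitem{Bredon} G. E. Bredon, \emph{Introduction to Compact Transformation Groups}, Academic Press, 1972.
\bibitem{Cortes} J. Cort\'es, Distributed algorithms for reaching consensus on general functions, \emph{Automatica} 44 (2008).
\bibitem{Eckmann} B. Eckmann, R\"aume mit Mittelbildungen, \emph{Comment. Math. Helv.} 28 (1954).
\bibitem{Falconer} K. J. Falconer, Differentiation of the limit mapping in a dynamical system, \emph{J. London Math. Soc.} 27 (1983).
\bibitem{Fenichel} N. Fenichel, Asymptotic stability with rate conditions II, \emph{Indiana Univ. Math. J.} 26 (1977).
\bibitem{HH} W.-C. Hsiang, W.-Y. Hsiang, Differentiable actions of compact connected classical groups II, \emph{Ann. of Math.} 92 (1970).
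\bibitem{Knapp} A. W. Knapp, \emph{Lie Groups Beyond an Introduction}, 2nd ed., Birkh\"auser, 2002.
\bibitem{Kolmogorov} A. N. Kolmogorov, Sur la notion de la moyenne, \emph{Atti Accad. Naz. Lincei} 12 (1930).
\bibitem{KTM} S. Kraisler, S. Talebi, M. Mesbahi, Consensus on Lie groups for the Riemannian center of mass, arXiv:2308.08054.
\bibitem{Lanczos} C. Lanczos, An iteration method for the solution of the eigenvalue problem of linear differential and integral operators, \emph{J. Res. Nat. Bur. Standards} 45 (1950).
\bibitem{Markdahl} J. Markdahl, Synchronization on Riemannian manifolds: multiply connected implies multistable, arXiv:1906.07452.
\bibitem{MTG} J. Markdahl, J. Thunberg, J. Gon\c{c}alves, Almost global consensus on the $n$-sphere, \emph{IEEE Trans. Automat. Control} 63 (2018).
\bibitem{Nagumo} M. Nagumo, \"Uber eine Klasse der Mittelwerte, \emph{Japan. J. Math.} 7 (1930).
\bibitem{OSM} R. Olfati-Saber, R. M. Murray, Consensus problems in networks of agents with switching topology and time-delays, \emph{IEEE Trans. Automat. Control} 49 (2004).
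\bibitem{SS} A. Sarlette, R. Sepulchre, Consensus optimization on manifolds, \emph{SIAM J. Control Optim.} 48 (2009).
\bibitem{SScircle} A. Sarlette, R. Sepulchre, Synchronization on the circle, arXiv:0901.2408.
\bibitem{SSS} L. Scardovi, A. Sarlette, R. Sepulchre, Synchronization and balancing on the $N$-torus, \emph{Systems Control Lett.} 56 (2007).
\bibitem{ST} G. Sidorenko, J. Thunberg, Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs, arXiv:2610.28341.
\bibitem{Sternberg} S. Sternberg, Local contractions and a theorem of Poincar\'e, \emph{Amer. J. Math.} 79 (1957).
\bibitem{TMBG} J. Thunberg, J. Markdahl, F. Bernard, J. Gon\c{c}alves, A lifting method for analyzing distributed synchronization on the unit sphere, \emph{Automatica} 96 (2018).
\bibitem{TMG} J. Thunberg, J. Markdahl, J. Gon\c{c}alves, Dynamic controllers for column synchronization of rotation matrices: a QR-factorization approach, \emph{Automatica} 93 (2018); arXiv:1708.03549.
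\bibitem{TAV} R. Tron, B. Afsari, R. Vidal, Riemannian consensus for manifolds with bounded curvature, \emph{IEEE Trans. Automat. Control} 58 (2013).
\end{thebibliography}

\end{document}
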